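# The Least Number of Auxiliary States in Galilean-Invariant Observers for Position-Aided Inertial Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many auxiliary states an inertial navigation observer needs in order to be locally exponentially stable, with one choice of gains, along every persistently exciting motion of bounded acceleration. We consider observers made of a copy of the kinematics and corrections that do not depend on time, absolute position or absolute velocity, with Euclidean auxiliary states that satisfy a boundedness condition. For a bias-free IMU aided by position, the least number is three. It is two with a magnetometer, and zero when velocity is measured. The designs attaining these numbers converge almost globally for all positive gains. The lower bounds exhibit a periodic maneuver that defeats any smaller observer of the class. We also prove that, under known bounds on the motion and the gyro bias, the observer of Berkane and Tayebi on $\mathbb{SO}(3)\times\mathbb R^9$ converges almost globally with fixed high gains. No observer of the class without auxiliary states can dispense with its bound on the jerk.

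## I. Introduction

An inertial measurement unit (IMU) reports the apparent acceleration of a vehicle in the body frame. A position sensor sees the same vector in the inertial frame, after two integrations. Comparing the two reveals the attitude, and nonlinear observers have organized this comparison in two ways.

The first uses high gain, tuned to bounds on the motion [1]–[4]. Berkane and Tayebi [1] removed the three auxiliary states used in [2], [3] and obtained semi-global exponential stability, with a magnetometer and gyro bias, on the state space of the vehicle itself. The second uses more states and needs no such tuning. Van Goor, Hamel and Mahony obtained almost global convergence for a bias-free IMU with six auxiliary states under position aiding [5] and three under velocity aiding [6]; see [7] for further sensors. To our knowledge, it was not known whether auxiliary states are necessary at all.

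In this work, we answer this question for the class of observers defined in Section III, which contains those of [1] and [5]. Call an observer *universal* if it is locally exponentially stable along every persistently exciting motion. For a bias-free IMU we obtain the following values.

| Aiding measurements | Least number of auxiliary states of a universal observer |
|---|---|
| Position | 3 |
| Position and magnetic field | 2 |
| Velocity | 0 |

The upper bounds come from a quadratic innovation term that makes the error dynamics exactly linear in homogeneous coordinates. The lower bounds allow nonlinear gains and any number of further states driven only by the innovation. We then return to the observer of [1], strengthen its semi-global guarantee to an almost global one, and show that its assumption on the jerk cannot be removed.

Several ingredients are classical. Our auxiliary state is a filtered transformation in the sense of Marino and Tomei [8], and the excitation argument follows Morgan and Narendra [9]. A vector observation is known to be linear in the quaternion [10], and the complementary filter [11] is linear in Rodrigues coordinates [12]. The lower bound extends the familiar fact that relative degree two is incompatible with passivity. It uses extremal norms [13] and coincidence arguments of Borsuk–Ulam and Hopf type [14].

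Section II fixes the notation and Section III states the problem. Section IV contains the observers and the main results. Section V treats an example in closed form, and Section VI concludes. The proofs are in the appendices.

## II. Background

We write $|\cdot|$ for Euclidean and induced norms, and $[x]_\times y=x\times y$. A quaternion is $q=(s,u)\in\mathbb H$, with scalar part $s$ and vector part $u$. Vectors are identified with pure quaternions, so that $xy=-x^\top y+x\times y$. A nonzero $q$ represents the rotation $Qx=qxq^{-1}$. If $\dot q=\frac12(c+\sigma)q$, with $c(t)$ real and $\sigma(t)\in\mathbb R^3$, then $\dot Q=[\sigma]_\times Q$.

Let $\mathbf{sat}_c(x)=\min(1,c/|x|)x$. We denote by $\mathbf P(\hat b,y)$ the parameter projection with radius $c_5$ and margin $\epsilon_b$, and use the following properties [2, Section 2]. It is locally Lipschitz, it equals $y$ when $|\hat b|<c_5$, and the flow of $\dot{\hat b}=\mathbf P(\hat b,y)$ preserves the ball $|\hat b|\le c_5+\epsilon_b$. For $|b|\le c_5$,
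$$|\mathbf P(\hat b,y)|\le|y|,\qquad(\hat b-b)^\top\mathbf P(\hat b,y)\le(\hat b-b)^\top y.\tag{1}$$

## III. Problem Formulation

The vehicle obeys
$$\dot R=R[\omega]_\times,\qquad\dot p=v,\qquad\dot v=ge_3+a_I,\tag{2}$$
where $a_I$ is bounded and measurable and $\omega$ is locally bounded and measurable. We measure $\omega$, $a_B=R^\top a_I$ and $p$. A magnetometer, when present, gives $m_B=R^\top m$ for a known unit vector $m$. Gyro bias is introduced in Section IV-C.

**Assumption 1 (exciting motion).** There are $\delta,\mu>0$ such that
$$\max_{\tau\in[t,t+\delta]}\Big|\theta\times\int_t^\tau a_I\Big|\ge\mu\tag{3}$$
for all $t\ge0$ and all unit vectors $\theta$. With a magnetometer, (3) is required only for $\theta=m$.

For uniformly continuous $a_I$ and no magnetometer, this is the condition of [5]. If it fails, there are arbitrarily long intervals on which a rotation of the attitude about some admissible $\theta$ leaves the body-frame readings unchanged and alters the position arbitrarily little.

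Set $\tilde p=p-\hat p$, $\tilde v=v-\hat v$ and $\tilde R=\hat RR^\top$. We consider observers of the form
$$\begin{aligned}\dot{\hat R}&=\hat R[\omega]_\times+[\sigma_R]_\times\hat R,&\dot{\hat p}&=\hat v+\sigma_p,&\dot{\hat v}&=ge_3+\hat Ra_B+\sigma_v,\\ \dot\xi&=\sigma_\xi,&\dot z&=f,\end{aligned}\tag{4}$$
with auxiliary states $\xi\in\mathbb R^{n_\xi}$ and $z\in\mathbb R^{n_z}$.

**Assumption 2 (invariant corrections).** The terms $\sigma=(\sigma_R,\sigma_p,\sigma_v,\sigma_\xi)$ and $f$ are locally Lipschitz functions of $(\tilde p,\hat R,\xi,z)$ and the body-frame readings. The term $\sigma$ vanishes on the set where $\tilde p=0$, $\xi=0$ and, with a magnetometer, $\hat Rm_B=m$. Near this set, $\sigma$ and $f$ are $C^1$.

Thus a correct estimate stays correct, as for the pre-observers of [15]. The corrections are also unaffected by a translation or a uniform motion of the reference frame, which is what we mean by Galilean invariance. The state $\xi$ is driven by the innovation, like a bias estimate or the auxiliary state of [2]. The state $z$ can record the past motion even when the estimate is exact. Let $f_0(z,a)$ be the value of $f$ at $\tilde p=0$, $\hat R=I$, $\xi=0$, $\omega=0$, $a_B=a$, $m_B=m$.

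**Assumption 3 (bounded memory).** For each $c>0$, some set $D\subset\mathbb R^{n_z}$ homeomorphic to a closed ball is forward invariant for $\dot z=f_0(z,a(t))$ whenever $|a(t)|\le c$.

This holds, for instance, if $z^\top f_0(z,a)\le0$ for $|a|\le c$ and large $|z|$. The observer of [5] belongs to the class, with $z=(\hat p-p_Z,\hat v-v_Z)\in\mathbb R^6$ in its notation.

Let $|e|=|\tilde p|+|\tilde v|+|\tilde R-I|+|\xi|$. Given a motion and $z(0)$, the observer is *locally exponentially stable* (LES) if $|e(t)|\le C\mathrm e^{-\nu t}|e(0)|$ for some $C,\nu>0$ and all small $|e(0)|$. It is *universal* if it is LES for every exciting motion and every $z(0)$. The constants may depend on both. It *converges almost globally* along a motion if $|e(t)|\to0$ exponentially from Lebesgue-almost every initial observer state.

Our objective is to find the least value of $n_\xi+n_z$ among universal observers.

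## IV. Observer Design and Stability Analysis

### A. Universal observers

Choose any gains $k_p,k_R,k_m,\lambda>0$ and a smooth $h:[0,\infty)\to[0,2]$ with $h(r)=r$ on $[0,1]$. Define
$$\Gamma(x,z)=\kappa(z)x+h(k_R|x|^2)z,\qquad\kappa(z)=2k_p+\frac{4k_R}{k_p}|z|^2.\tag{5}$$
The second term of $\Gamma$ is invisible to linearization, but it cancels the nonlinearity of the error dynamics. The function $h$ and the growth of $\kappa$ prevent finite escape. All three designs have $n_\xi=0$.

*Velocity aiding.* When $v$ is measured in place of $p$, we drop $\hat p$ and take
$$\sigma_R=2k_R(\hat Ra_B)\times\tilde v,\qquad\sigma_v=\Gamma(\tilde v,\hat Ra_B).\tag{6}$$

*Position aiding.* With $z\in\mathbb R^3$, we take
$$\begin{aligned}\sigma_R&=2k_Rz\times\tilde p,&\sigma_p&=\lambda\tilde p+\Gamma(\tilde p,z),\\ \sigma_v&=\lambda(\sigma_p-\lambda\tilde p)+\sigma_R\times z,&\dot z&=-\lambda z+\sigma_R\times z+\hat Ra_B.\end{aligned}\tag{7}$$

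*Position aiding with a magnetometer.* Let $\Pi=I-mm^\top$ and
$$\alpha=\tfrac12\big[\Pi\hat R(I-m_Bm_B^\top)a_B-m\times\hat R(m_B\times a_B)\big].$$
With $z$ in the fixed plane $m^\perp\cong\mathbb R^2$ and $\sigma_h=2k_Rz\times\Pi\tilde p$, we take
$$\begin{aligned}\sigma_R&=\sigma_h+k_m(\hat Rm_B)\times m,\\ \sigma_p&=\lambda\tilde p+\Gamma(\Pi\tilde p,z)+k_pmm^\top\tilde p,\\ \sigma_v&=\lambda(\sigma_p-\lambda\tilde p)+\sigma_h\times z+\alpha+(m_B^\top a_B)m-\hat Ra_B,\\ \dot z&=-\lambda z+\sigma_h\times z+\alpha.\end{aligned}\tag{8}$$
When $\hat Rm_B=m$, one has $\alpha=\Pi\hat Ra_B$. Both (7) and (8) therefore satisfy Assumptions 2 and 3, with $f_0=-\lambda z+a$ and $f_0=-\lambda z+\Pi a$, respectively.

**Theorem 1.** *For a bias-free IMU and all positive gains, the observers (6), (7) and (8) are universal and converge almost globally along every exciting motion.*

*Proof.* See Appendix A.

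### B. Lower bounds

**Theorem 2.** *Let a position-aided observer (4) satisfy Assumptions 2 and 3, with any $n_\xi$. Suppose that $n_z\le2$ without a magnetometer, or $n_z\le1$ with one. Then, for every $c>0$, there are a value $z(0)$ and an exciting motion such that:*

1. *$R\equiv I$, and $a_I$ switches periodically between two vectors of norm $c$;*
2. *the linearized error dynamics are periodic and have a Floquet multiplier of modulus at least one.*

*In particular, the observer is not universal. If $f_0$ is affine in $a$, the switching acceleration can be replaced by a $C^\infty$ periodic one with $|a_I|\le c$.*

*Proof.* See Appendix B.

**Corollary 1.** *For a bias-free IMU, the least number of auxiliary states of a universal position-aided observer (4) satisfying Assumptions 2 and 3 is three without a magnetometer and two with one. With velocity aiding it is zero.*

The proof of Theorem 2 has two steps. First, a memory of too small a dimension must confuse two accelerations, so $z$ stays constant while the vehicle switches between them. Second, a constant $z$ leaves only gains that react to the present acceleration, whose effect reaches the position two integrations later. We show that such gains either destabilize some periodic maneuver or leave one error uncorrected on all these maneuvers.

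### C. Gyro bias and known bounds

Now let the gyro read $\omega^y=\omega+b$, with $b$ constant, and assume as in [1] that
$$|m\times a_I|\ge c_0>0,\quad|a_I|\le c_2,\quad|\dot a_I|\le c_3,\quad|\omega|\le c_4,\quad|b|\le c_5.\tag{9}$$
Let $A=\begin{bmatrix}0&I\\0&0\end{bmatrix}$, $B=\begin{bmatrix}0\\I\end{bmatrix}$ and $C_y=[I\ \ 0]$. Choose $K_0$ with $A_0=A-K_0C_y$ Hurwitz, and set $L_\gamma=\mathrm{diag}(\gamma I,\gamma^2I)$, $K=L_\gamma K_0$ and $K_v=B^\top K$. With $\hat x=(\hat p,\hat v)$, the observer of [1] reads
$$\begin{aligned}\dot{\hat R}&=\hat R[\omega^y-\hat b+k_R\sigma_B]_\times,\qquad\dot{\hat b}=\mathbf P(\hat b,-k_b\sigma_B),\\ \dot{\hat x}&=A\hat x+B(ge_3+\hat Ra_B)+K\tilde p-k_R(A-KC_y)^{-1}B\hat R(\sigma_B\times a_B),\\ \sigma_B&=\rho_1m_B\times\hat R^\top m+\rho_2a_B\times\hat R^\top\mathbf{sat}_{\hat c_2}(K_v\tilde p).\end{aligned}\tag{10}$$
Here $k_b,\rho_1,\rho_2>0$, $\hat c_2>\sqrt8c_2$ and $|\hat b(0)|\le c_5+\epsilon_b$. In $|e|$, the error $\tilde b=b-\hat b$ replaces $\xi$. For $b=0$, (10) is of the form (4) with $\xi=\hat b$ and $n_z=0$.

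**Theorem 3.** *Fix the constants in (9), with $c_0\le c_2$, and all parameters of (10) except $k_R$ and $\gamma$.*

1. *There is $k^*$ such that, for all $k_R\ge k^*$ and $\gamma\ge k_R^2$, the observer (10) is LES and converges almost globally along every motion satisfying (9).*
2. *Every position-aided observer (4) with $n_z=0$ that satisfies Assumption 2 fails to be LES along some motion with smooth periodic $a_I$ that meets all the bounds (9) except possibly $|\dot a_I|\le c_3$. For (10), with any gains allowed in item 1, the motion can be chosen to give a Floquet multiplier of modulus greater than one.*

*Proof.* See Appendix C.

Unlike the gains in [1, Theorem 1], those in item 1 do not depend on the initial error. Item 2 shows that they must depend on the jerk bound.

## V. Example

Let $R\equiv I$, identify $m^\perp$ with $\mathbb C$, and take $a_I=c\,\mathrm e^{i\Omega t}$. Consider a heading error $\theta$ about $m$, with translational errors in $m^\perp$.

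The memoryless corrections $\sigma_p=k_1\tilde p$, $\sigma_v=k_2\tilde p$, $\sigma_R=k_3(\hat Ra_B)\times\tilde p$, with $k_i>0$, have the linearization
$$\ddot{\tilde p}+k_1\dot{\tilde p}+k_2\tilde p=-i\theta a_I,\qquad\dot\theta=k_3\,\mathrm{Im}(\overline{a_I}\,\tilde p).$$
In the frame rotating with $a_I$, this system is time invariant, with characteristic polynomial
$$s\big[d(s)^2+\Omega^2(2s+k_1)^2\big]+k_3c^2d(s),\qquad d(s)=s^2+k_1s+k_2-\Omega^2.$$
When $\Omega^2>k_2$, the polynomial is negative at $s=0$ and has a positive root. Raising $k_2$ only moves the instability to faster turns.

For (8), the filter settles at $\varphi=a_I/(\lambda+i\Omega)$. After the decaying variable $\eta$ of Appendix A is removed, the linearization is $\dot{\tilde p}=-\kappa\tilde p-i\theta\varphi$, $\dot\theta=2k_R\,\mathrm{Im}(\bar\varphi\tilde p)$. With $G=2k_R|\varphi|^2$, the characteristic polynomial in the rotating frame is
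$$s^3+2\kappa s^2+(\kappa^2+\Omega^2+G)s+G\kappa,$$
which is Hurwitz for every $\Omega$.

## VI. Conclusion

Within the class (4), under Assumptions 2 and 3 and for a bias-free IMU, position-aided navigation without motion-dependent tuning takes exactly three auxiliary states, or two with a magnetometer. Almost global convergence costs no additional state. With a magnetometer and the known bounds (9), no auxiliary state is needed, even in the presence of gyro bias.

The lower bounds also apply to observers that estimate biases through $\xi$, but we do not determine the least size of a universal observer for a biased IMU. Hybrid observers, auxiliary states on other manifolds, and corrections that depend on time or on absolute position or velocity are outside our scope.

## Appendix A: Proof of Theorem 1

All three designs reduce to the system
$$\dot x=\varphi-Q\varphi-\Gamma(x,Q\varphi)+\eta,\qquad\dot Q=2k_R[(Q\varphi)\times x]_\times Q,\tag{11}$$
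where $\varphi(t)$ and $\eta(t)$ are given measurable signals. In the *spatial case*, $x,\varphi,\eta\in\mathbb R^3$ and $Q\in\mathbb{SO}(3)$. In the *planar case*, $x,\varphi,\eta\in m^\perp$ and $Q$ is a rotation about $m$.

**Lemma 1.** *Let $\varphi$ be bounded and satisfy (3) for $t\ge t_0$, with $\theta=m$ in the planar case. Let $|\eta(t)|\le\eta_0\mathrm e^{-\nu t}$ with $\nu>0$. Then the solutions of (11) are complete, and almost all of them converge exponentially to $(0,I)$. If $\epsilon=|x(0)|+|Q(0)-I|+\eta_0$ is small enough, then $|x(t)|+|Q(t)-I|\le C\epsilon\,\mathrm e^{-\nu't}$. The constants $C,\nu'>0$ and the threshold on $\epsilon$ depend only on the gains, $\nu$, $t_0$, the bound on $\varphi$ and its excitation constants.*

*Proof.* **Step 1: an absorbing ball.** Put $z=Q\varphi$ and $r_0=k_R^{-1/2}$. Since $|z|=|\varphi|$, the gain $\kappa=\kappa(\varphi(t))$ is a given function of time, and $\kappa\ge k_p+4|\varphi|/r_0$. Also $|\varphi-z-hz|\le4|\varphi|$. Hence
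$$\tfrac{d}{dt}|x|\le-k_p|x|+|\eta|\qquad\text{whenever }|x|\ge r_0.$$
Every solution is therefore complete and satisfies $|x|\le r_0$ from some integer time $T$ on.

**Step 2: exact linearization.** While $|x|\le r_0$, one has $\Gamma=\kappa x+k_R|x|^2z$. Starting from a unit quaternion representing $Q(T)$, let $q$ solve $\dot q=-k_Rxzq$. The vector part of $-xz$ is $z\times x$, so $q$ is nonzero and represents $Q$. Define $E=xq$, as for a dual quaternion. Since $xx=-|x|^2$,
$$\dot E=(\varphi-z-\kappa x-k_R|x|^2z+\eta)q+k_R|x|^2zq.$$
The quadratic terms cancel. Using $zq=q\varphi$, we obtain the linear system
$$\dot E=-\kappa E+\varphi q-q\varphi+\eta q,\qquad\dot q=-k_RE\varphi.\tag{12}$$
Its state space $\mathcal X$ is $\mathbb H^2$ in the spatial case and $m^\perp\times\mathrm{span}(1,m)$ in the planar case.

**Step 3: stability for $\eta=0$.** With $E=(r,y)$ and $q=(s,u)$, (12) becomes
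$$\dot r=-\kappa r,\quad\dot y=-\kappa y+2\varphi\times u,\quad\dot u=k_R\varphi\times y-k_Rr\varphi,\quad\dot s=k_R\varphi^\top y.$$
For $r=0$, the function $V=\frac{k_R}2|y|^2+|u|^2$ satisfies $\dot V=-k_R\kappa|y|^2$.

Take $t\ge t_0$, normalize $V(t)=1$, and let $Y=\max_{[t,t+\delta]}|y|$. On this interval, $|u(\tau)-u(t)|\le CY$. Integrating the equation for $y$ then gives $|u(t)\times\int_t^\tau\varphi|\le CY$. By excitation, $|u(t)|\le CY$; in the planar case, $u$ is parallel to $m$. Since $V(t)=1$, it follows that $Y\ge1/C$.

As $|\dot y|\le C$, the integral $\int_t^{t+\delta}|y|^2$ has a uniform positive lower bound. Thus $V$ decreases by a fixed factor on every such interval. Because $r$ decays exponentially, the $(r,y,u)$ subsystem is uniformly exponentially stable. It does not involve $s$, and $|\dot s|\le C|y|$, so the full transition matrix is uniformly bounded.

**Step 4: the perturbation.** Since $\eta$ is integrable, Gronwall's inequality shows that the transition matrix of (12) is uniformly bounded too. By variation of constants, $(r,y,u)\to0$ exponentially, and $s$ tends to a limit $\ell_T(E(T),q(T))$, where $\ell_T$ is a linear form on $\mathcal X$.

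This form is nonzero. Indeed, the solution of (12) equal to $(0,1)$ at a time $T'$ stays afterwards within $C\int_{T'}^\infty|\eta|$ of $(0,1)$. For large $T'$ its limit is nonzero, and it extends backward to time $T$.

If $\ell_T(x(T)q(T),q(T))\ne0$, then $Q\to I$ and $x=Eq^{-1}\to0$ exponentially. The pairs $(xq,q)$ span $\mathcal X$. Hence $\ell_T(xq,q)$ is a nonzero polynomial, linear in $q$, and its zeros form a null set of pairs $(x,Q)$. The flow of (11) from time $0$ to time $T$ is locally bi-Lipschitz, so the preimage of this set is null. The union over integer $T$ is still null.

Finally, for small $\epsilon$ take $T=0$ and $s(0)>0$. The same estimates give $|(r,y,u)|\le C\epsilon\,\mathrm e^{-\nu't}$ and $|s-1|\le C\epsilon$ as long as $|x|\le r_0$. Therefore $|x|$ never reaches $r_0$, and the local estimate follows. ∎

**Observer (6).** The errors satisfy (11) with $x=\tilde v$, $Q=\tilde R$, $\varphi=a_I$ and $\eta=0$. Lemma 1 applies directly.

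**Observer (7).** Put $Q=\tilde R$ and
$$\varphi=Q^\top z,\qquad\eta=\tilde v-\lambda\tilde p-\varphi+z.\tag{13}$$
Since $\dot Q=[\sigma_R]_\times Q$, we have $\dot\varphi=-\lambda\varphi+a_I$. Moreover,
$$\dot\eta=(a_I-\hat Ra_B-\sigma_v)-\lambda(\tilde v-\sigma_p)-\dot\varphi+\dot z=-\lambda\eta,$$
and $\dot{\tilde p}=\eta+\varphi-z-\Gamma(\tilde p,z)$. Thus $(\tilde p,Q)$ satisfies (11) in the spatial case.

**Observer (8).** Split a quaternion of $\tilde R$ as $q=q_1+q_2$, with $q_1\in\mathrm{span}(1,m)$ and $q_2\in m^\perp$. The part $q_1$ commutes with $m$, and $q_2$ anticommutes with it. Modulo real multiples of $q$,
$$\big((\tilde Rm)\times m\big)q\equiv-mqm=q_1-q_2\equiv-2q_2.$$
Since $\sigma_h$ is parallel to $m$, we may scale $q$ so that
$$\dot q_1=\tfrac12\sigma_hq_1,\qquad\dot q_2=(\tfrac12\sigma_h-k_m)q_2.$$
Discard the null set $q_1(0)=0$. Let $Q$ be the rotation represented by $q_1$, and let $n=q_1^{-1}q_2\in m^\perp$. Then $(Q,n)$ are coordinates for $\tilde R$, and
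$$\dot Q=[\sigma_h]_\times Q,\qquad\dot n=-k_mn.$$

For unit $q$ and $x\in m^\perp$, one has $\Pi\tilde Rx=q_1xq_1^*+q_2xq_2^*$. The first of these two maps commutes with $m\times$, and the second anticommutes with it. With $x=\Pi a_I$, this gives
$$\alpha=\tfrac12\big[\Pi\tilde Rx-m\times\tilde R(m\times x)\big]=\rho\,Q\Pi a_I,\qquad\rho=(1+|n|^2)^{-1}.$$
Define $\varphi$ and $\eta$ by (13), with this $Q$. The computation made for (7) now yields
$$\dot\varphi=-\lambda\varphi+\rho\Pi a_I,\qquad\dot\eta=-\lambda\eta+(1-\rho)\Pi a_I,\qquad m^\top\dot{\tilde p}=-k_pm^\top\tilde p+m^\top\eta.$$
The pair $(\Pi\tilde p,Q)$ satisfies (11) in the planar case, with input $\Pi\eta$. The variables $n$, $\eta$ and $m^\top\tilde p$ decay exponentially.

**Excitation of $\varphi$.** Put $\rho=1$ for (7). In both designs $\varphi$ is bounded. For an admissible $\theta$, let $\psi(\tau)=\theta\times\int_t^\tau\varphi$. Then
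$$\theta\times\int_t^\tau\rho\,a_I=\dot\psi(\tau)-\dot\psi(t)+\lambda\psi(\tau).$$
For large $t$, the norm of the left side reaches $\mu/2$ on $[t,t+\delta]$. Since $|\ddot\psi|\le C$, we have $\max|\dot\psi|\le2\max|\psi|/d+Cd$ for every $0<d\le\delta/2$. Choosing $d$ small bounds $\max|\psi|$ below by a positive constant independent of $t$ and $\theta$.

**Conclusion.** Use $(\tilde p,Q,\varphi,\eta)$, together with $n$ for (8), as coordinates for the observer state. The signals $\varphi,\eta,n$ are determined by the motion and their own initial values. For each choice of those values, Lemma 1 gives exponential convergence from almost every $(\tilde p,Q)$. Then $\tilde v=\eta+\lambda\tilde p+\varphi-Q\varphi$ converges as well. The set of nonconvergent initial states is Borel, so it is null by Fubini's theorem.

For fixed $z(0)$ and small $|e(0)|$, one has $|\varphi(0)|=|z(0)|$ and $|\eta(0)|+|n(0)|\le C|e(0)|$. The data of Lemma 1 are thus uniform, with $\eta_0\le C|e(0)|$, and its local estimate gives LES. ∎

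## Appendix B: Proof of Theorem 2

**Lemma 2.** *Let Assumption 3 hold, let $c>0$, and let $S=\{a:|a|=c\}$.*

1. *If $n_z\le2$, there are $z_0$ and linearly independent $a_1,a_2\in S$ with $f_0(z_0,a_1)=f_0(z_0,a_2)=0$.*
2. *If $n_z\le1$, every circle in $S$ with axis $m$ contains diametrically opposite points $a_1,a_2$ such that $f_0(z_0,a_1)=f_0(z_0,a_2)=0$ for some $z_0$.*

*Proof.* Both statements are trivial for $n_z=0$. Let $D$ be given by Assumption 3.

Suppose that item 1 fails. Let $Z\subset D\subset\mathbb R^2$ be the compact set of points $z$ for which $f_0(z,\cdot)$ has a zero in $S$. For $z\in Z$, these zeros span a single line $\ell(z)$. By compactness, $\ell:Z\to\mathbb{RP}^2$ is continuous.

Since $\mathbb{RP}^2$ is a Euclidean neighborhood retract, $\ell$ extends continuously to a finite union of grid squares containing $Z$. Such a planar set deformation retracts onto a graph, so the plane bundle $\ell^\perp$ over it has a nowhere vanishing section. Extending and smoothing this section gives a smooth $X:\mathbb R^2\to\mathbb R^3$ with $X(z)\notin\ell(z)$ for all $z\in Z$.

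Now consider
$$\dot z=f_0(z,a),\qquad\dot a=a\times X(z).$$
The set $D\times S$ is forward invariant and has Euler characteristic $2$. By the Lefschetz theorem, each time-$t$ map has a fixed point. A limit of these points as $t\to0$ is an equilibrium $(z,a)$. There, $z\in Z$ and $X(z)\in\mathbb Ra=\ell(z)$, a contradiction.

For item 2, write $D=[z_-,z_+]$. Parametrize the circle by the angle $\vartheta$, and let $F(z,\vartheta)=f_0(z,a(\vartheta))$. Invariance gives $F(z_-,\cdot)\ge0\ge F(z_+,\cdot)$. If the claim fails, the function
$$F(z,\vartheta)+F(z,\vartheta+\pi)+i\big(F(z,\vartheta)-F(z,\vartheta+\pi)\big)$$
has no zero on $D\times[0,\pi]$. It therefore has a continuous argument $\Theta$, which we choose with $|\Theta(z_-,\cdot)|\le\pi/2$.

The values of the function at $\vartheta=0$ and $\vartheta=\pi$ are conjugate. Hence $\Theta(z,0)+\Theta(z,\pi)\in2\pi\mathbb Z$. This sum vanishes at $z_-$, and so for all $z$. However, $\Theta(z_+,\cdot)$ stays in one interval $[\pi/2,3\pi/2]+2\pi j$. The sum at $z_+$ then lies in $[\pi,3\pi]+4\pi j$, which does not contain zero. ∎

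**Lemma 3.** *Let $\mathcal M\subset\mathbb R^{n\times n}$ be bounded, let $\bar M$ lie in the relative interior of its convex hull, and let $\mathcal N=\mathrm{span}(\mathcal M-\mathcal M)$. Suppose that $e_0\ne0$ satisfies*
$$\bar Me_0=0,\qquad N^2e_0=0\quad\text{for all }N\in\mathcal N.\tag{14}$$
*Then at least one of the following holds.*

- *(a) Some product $\mathrm e^{t_jM_j}\cdots\mathrm e^{t_1M_1}$, with $M_i\in\mathcal M$ and $t_i\ge0$, has spectral radius greater than one.*
- *(b) There is a linear form $w$ such that $we(t)\equiv1$ for every solution of $\dot e=M(t)e$, $e(0)=e_0$, with measurable $M(t)\in\mathcal M$.*

*Proof.* Suppose that (a) fails.

**Step 1: a supporting form.** Let $V$ be the smallest $\mathcal M$-invariant subspace containing $e_0$, and let $V_0$ be a maximal proper invariant subspace of $V$. Then $e_0\notin V_0$, and $V/V_0$ is irreducible. Let $\mathcal S$ be the semigroup of products in (a), acting on $V/V_0$, and let $\mathcal A$ be the algebra it spans.

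The set $J=\{X\in\mathcal A:\mathrm{tr}(XY)=0\text{ for all }Y\in\mathcal A\}$ is a two-sided ideal. All powers of its elements have zero trace, so it is a nil ideal, and hence nilpotent. The subspace $J(V/V_0)$ is then invariant and proper, which forces $J=0$.

Thus the trace form on $\mathcal A$ is nondegenerate. Choose a basis $S_i$ of $\mathcal A$ inside $\mathcal S$. For $S\in\mathcal S$, the coordinates $\mathrm{tr}(SS_i)$ have modulus at most $n$, because (a) fails. Hence $\mathcal S$ is bounded.

The norm $\|x\|=\sup_{S\in\mathcal S}|Sx|$ does not increase under $\mathcal S$. Take a form supporting this norm at $e_0$, scale it so that $we_0=1$, and extend its lift from $V$ to $\mathbb R^n$. By the Lie–Trotter formula,
$$we(T)\le1\tag{15}$$
whenever $e(0)=e_0$ and $M(t)$ is piecewise constant in the convex hull of $\mathcal M$.

**Step 2: all Volterra kernels vanish.** For bounded $N(t)\in\mathcal N$, the solution with $M(t)=\bar M+\varepsilon N(t)$ satisfies
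$$we(T)=1+\sum_{j\ge1}\varepsilon^jF_j(N),$$
and the series is entire in $\varepsilon$. Since $\bar Me_0=0$, the coefficient $F_j(N)$ is the integral over $0<t_1<\dots<t_j<T$ of
$$w\,\mathrm e^{\tau_j\bar M}N_j\cdots\mathrm e^{\tau_1\bar M}N_1e_0,\tag{16}$$
where $N_i=N(t_i)$, $\tau_i=t_{i+1}-t_i$ and $t_{j+1}=T$.

Suppose that (16) is nonzero for some $N_i\in\mathcal N$ and $\tau_i>0$, and fix such a choice with $j$ least. All earlier coefficients vanish identically. For piecewise constant $N(t)$ and small $\varepsilon>0$, the matrix $\bar M+\varepsilon N(t)$ lies in the convex hull of $\mathcal M$. Hence (15) gives $F_j(N)\le0$, whatever the size of $N$.

Take $t_1=0$, $t_{i+1}=t_i+\tau_i$ and $T=t_{j+1}$. For $x\in\mathbb R^j$, let $N(t)=x_iN_i/d$ on $[t_i,t_i+d]$, and zero elsewhere. As $d\to0$, the function $we(T)$ converges, locally uniformly in $\varepsilon\in\mathbb C$, to
$$w\,\mathrm e^{\tau_j\bar M}\mathrm e^{\varepsilon x_jN_j}\cdots\mathrm e^{\tau_1\bar M}\mathrm e^{\varepsilon x_1N_1}e_0.$$
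The coefficient of $\varepsilon^j$ in this expression is therefore a polynomial $\Lambda(x)\le0$ on $\mathbb R^j$. Because $N_1^2e_0=0$, it is affine in $x_1$. An affine function bounded above is constant, so $\Lambda$ does not depend on $x_1$. Its coefficient of $x_1\cdots x_j$, which is (16), must vanish. This is a contradiction.

All kernels are therefore zero. Taking $\varepsilon=1$ and $N(t)=M(t)-\bar M$ gives (b). ∎

**Linearization of the observer.** Let $U\subset\mathbb R^3$ be a pair of points, a segment or a circle on which $f_0(z_0,\cdot)=0$, and let $\bar a$ be its centroid. Let $\theta_0\ne0$ satisfy $\bar a\times\theta_0=0$. With a magnetometer, we require that $\theta_0=m$ be such a vector.

Consider motions with $R\equiv I$ and $a_I(t)\in U$. Zero error, with $z\equiv z_0$, is a solution of (4). Use the local coordinates $e=(\tilde p,\tilde v,\theta,\xi)$, where $\hat R=\exp[\theta]_\times$. Since $\sigma$ vanishes at $e=0$ for every $z$, variations of $z$ do not enter the linearized error equation. That equation is
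$$\dot e=M(a_I)e,\qquad M(a)e=(\tilde v,\ a\times\theta,\ 0,\ 0)+L(a)(\tilde p,\theta,\xi),\tag{17}$$
with $L$ continuous. By Assumption 2, $L(a)(0,\theta_0,0)=0$.

Let $e_0=(0,0,\theta_0,0)$. For every $y\in\mathbb R^3$,
$$M(a)e_0=(0,a\times\theta_0,0,0),\qquad M(a)(0,y,0,0)=(y,0,0,0).$$
Take $\mathcal M=M(U)$, and let $\bar M$ be the uniform average of $M$ over $U$. As the barycenter of a measure of full support, $\bar M$ lies in the relative interior of the convex hull of $\mathcal M$.

The first identity gives $\bar Me_0=0$ and shows that $Ne_0$ is a pure velocity error for each $N\in\mathcal N$. The second shows that $N$ annihilates pure velocity errors. Thus (14) holds.

We claim that some periodic, piecewise constant $a_I(t)\in U$, taking two prescribed values $a_1,a_2\in U$ on intervals, gives (17) a multiplier of modulus at least one. In case (a), repeat the product periodically after appending short intervals with values $a_1$ and $a_2$. Its spectral radius remains greater than one by continuity. In case (b), any periodic $a_I(t)\in U$ works, because the solution from $e_0$ does not tend to zero.

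If $U$ is a segment or a circle, $a_I$ can be taken smooth. This is immediate in case (b). In case (a), the monodromy matrix is continuous under $L^1$ approximation by smooth $U$-valued inputs.

**Conclusion.** Take $z_0,a_1,a_2$ from Lemma 2 and $U=\{a_1,a_2\}$. If $f_0$ is affine in $a$, take the segment between the two points for the smooth statement. Without a magnetometer, let $\theta_0=a_1+a_2$. With one, $\bar a\times m=0$, as required.

No admissible $\theta$ is parallel to both $a_1$ and $a_2$. With $\delta$ equal to the period, the left side of (3) is thus positive and continuous in $(t,\theta)$. By periodicity and compactness, the motion is exciting.

Differentiating an LES estimate with respect to $e(0)$ at zero would show that (17) is exponentially stable. The multiplier found above excludes this. ∎

## Appendix C: Proof of Theorem 3

Write $k=k_R\ge1$ and let $\gamma\ge k^2$. Below, $C$ denotes positive constants that depend only on the fixed data. In particular, they do not depend on $k$, $\gamma$ or the initial state. The error variable of Step 1 and the Lyapunov function of Step 2 are adapted from [1]. Step 3 uses the invariant cone method of hyperbolic dynamics.

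**Step 1: error dynamics.** Let $\tilde x=(\tilde p,\tilde v)$, $\beta=R\tilde b$, $\varsigma=R\sigma_B$, and
$$\chi=\gamma^2L_\gamma^{-1}\big[(A-KC_y)\tilde x+B(I-\tilde R)a_I\big].$$
The triple $(\tilde R,\tilde b,\chi)$ is a system of coordinates for the error. We have $\dot{\tilde R}=\tilde R[\beta+k\varsigma]_\times$. When $\chi$ is differentiated, the last term of $\dot{\hat x}$ cancels the term containing $k\varsigma$, and
$$\dot\chi=\gamma A_0\chi+B\big[(I-\tilde R)\dot a_I-\tilde R(\beta\times a_I)\big].\tag{18}$$
Let $PA_0+A_0^\top P=-I$ and $|\chi|_P^2=\chi^\top P\chi$. The bracket in (18) is bounded. Hence solutions are complete, and each enters a forward invariant set $\mathcal B=\{|\chi|_P\le C/\gamma\}$ in finite time.

Since $K_v\tilde p=(I-\tilde R)a_I-B^\top\chi$, the saturation is inactive in $\mathcal B$ for large $k$. There,
$$\varsigma=\rho_1m\times\tilde R^\top m+\rho_2a_I\times\tilde R^\top(a_I-B^\top\chi).$$
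Let $q=(s,u)$ be a unit quaternion of $\tilde R$, so that $\dot q=\frac12q(\beta+k\varsigma)$. For a vector $y$, put $H_y=|y|^2I-yy^\top$. Then
$$\tfrac12q\,(y\times\tilde R^\top y)=-H_yu+(u^\top H_yu)q.$$
By (9), the matrix $H=\rho_1H_m+\rho_2H_{a_I}$ satisfies $h_0I\le H\le CI$ for a fixed $h_0>0$. In $\mathcal B$,
$$\dot q=k\big[-Hu+(u^\top Hu)q\big]+n,\qquad n=\tfrac12q\big(\beta-k\rho_2a_I\times\tilde R^\top B^\top\chi\big),\tag{19}$$
and $|n|\le C(|\beta|+k|\chi|)\le C$.

Set $\varepsilon=k^{-1/2}$. For $\varepsilon\le|s|\le1/\sqrt2$ and large $k$, (19) gives $\frac d{dt}|s|\ge h_0\sqrt k/2-C\ge1$. A solution in $\mathcal B$ therefore either reaches the forward invariant region $|s|\ge1/\sqrt2$, or keeps $|s|\le\varepsilon$ forever. In the second case we call it *trapped*.

**Step 2: convergence when $|s|\ge1/\sqrt2$.** Let $r=u/s$, so that $|r|\le1$. From (18) and (19),
$$\tfrac d{dt}|r|^2\le-2kh_0|r|^2+C|r|(|\beta|+k|\chi|),\qquad\tfrac d{dt}|\chi|_P^2\le-\gamma|\chi|^2+C|\chi|(|r|+|\beta|).$$
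The kinematics also give $2\dot r=(I+[r]_\times+rr^\top)(\beta+k\varsigma)$, with $|\varsigma|\le C(|r|+|\chi|)$. By (1), $\beta^\top\dot\beta\le k_b\beta^\top\varsigma$ and $|\dot\beta|\le C(|\beta|+|\varsigma|)$.

In the derivative of $W_b=\frac k{2k_b}|\beta|^2-2\beta^\top r$, the terms $k\beta^\top\varsigma$ cancel. Since $|\beta|\le C$,
$$\dot W_b\le-|\beta|^2+C|r||\beta|+Ck|r|(|r|+|\chi|).$$
Fix $\mu_0\in(0,1]$ with $\mu_0C\le h_0$ for this last constant $C$, and let $W=|r|^2+\mu_0W_b+|\chi|_P^2$. Then
$$\dot W\le-kh_0|r|^2-\mu_0|\beta|^2-k^2|\chi|^2+C\big(|r||\beta|+k|r||\chi|+|\beta||\chi|\big).$$
For large $k$, Young's inequality shows that $W$ is a positive definite quadratic form and that the right side is negative definite. Thus $(r,\beta,\chi)$, and hence $e$, converge exponentially. The region used contains a neighborhood of zero error, so the observer is LES.

**Step 3: the trapped solutions form a null set.** Consider two solutions that are in $\mathcal B$ and trapped from time $T$ on. Denote their difference by $\Delta$, and put
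$$Y=\max\big(|\Delta u|,\ |\Delta\tilde b|,\ k|\Delta\chi|_P\big),\qquad h_1=u_1^\top Hu_1\ge h_0/2.$$
Suppose that $Y\le|\Delta s|$. Then $|\Delta n|\le C|\Delta s|$ and $|\Delta(u^\top Hu)|\le C|\Delta u|$. Since both quaternions have unit norm,
$$2|u_2^\top\Delta u|=\big|s_2^2-s_1^2-|\Delta u|^2\big|\le4\varepsilon|\Delta s|.$$
Subtract the two copies of (18), of (19) and of the bias equation. Using $k\varepsilon=\sqrt k$, we obtain, almost everywhere,
$$\begin{aligned}\tfrac d{dt}|\Delta s|&\ge(kh_1-C\sqrt k)|\Delta s|,\\ \tfrac d{dt}|\Delta u|&\le k(h_1-h_0)|\Delta u|+C\sqrt k\,|\Delta s|,\\ \tfrac d{dt}|\Delta\tilde b|&\le C|\Delta s|,\\ \tfrac d{dt}\,k|\Delta\chi|_P&\le-(\gamma/C)\,k|\Delta\chi|_P+Ck|\Delta s|.\end{aligned}$$
For large $k$, any component of $Y$ that equals $|\Delta s|>0$ grows strictly more slowly than $|\Delta s|$. The cone $Y<|\Delta s|$ is therefore forward invariant, and $|\Delta s|$ grows exponentially in it. This is incompatible with $|\Delta s|\le2\varepsilon$. Consequently, any two such solutions satisfy $|\Delta s|\le Y$ at time $T$.

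Fix $\tilde b$, $\chi$ and a unit vector $y$, and consider the arc $q=(\sin\vartheta,\,y\cos\vartheta)$ with $|\vartheta|\le\arcsin\varepsilon<\pi/4$. Distinct points of this arc have $Y=|\Delta u|<|\Delta s|$. Each arc thus contains at most one state trapped from time $T$ on. These states form a closed set, which is null by Fubini's theorem.

Its preimage at time $0$ is null, because the flow is locally bi-Lipschitz. Taking the union over integer $T$ and using Step 2 proves item 1.

**Step 4: necessity of the jerk bound.** Let $U$ be a circle with axis $m$ on which $|a|=c_2$ and $|m\times a|=c_0$. Every motion with $R\equiv I$, $b=0$ and $a_I(t)\in U$ meets the bounds (9), except possibly the one on $\dot a_I$. Since $n_z=0$, the condition $f_0=0$ on $U$ is vacuous. Appendix B, with $\theta_0=m$, provides a smooth periodic $a_I(t)\in U$ along which the observer is not LES.

For (10), item 1 gives LES when $a_I\in U$ is constant. This rules out case (b) of Lemma 3. Case (a) therefore holds, and it gives a multiplier of modulus greater than one. ∎
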